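# Union-Closed Finite Fusion Rules in Decentralized Supervisory Control of Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Relative coobservability achieves closure under set union by testing all strings of a fixed ambient language and requiring the local supervisors to decide unanimously. We determine how far unanimity can be relaxed. We keep the ambient language and admit any memoryless fusion rule, total or partial, with finitely many local decisions. If the resulting property is closed under union for all plants, ambient languages and observation channels, then it implies the property given by the disjunctive rule, which is itself closed under union. For each number of supervisors, one three-state plant with one regular specification has no supremal solution under any rule that goes beyond this limit. Up to equivalence, two supervisors have exactly four union-closed rules, three have infinitely many, and the total ones are the disjunctions over subsets of supervisors. We also bound the number of local decisions needed, in the worst case, to implement a union of $n$ languages admitted by a fixed rule. For two supervisors this number is constant, linear or exponential in $n$. For any fixed number of supervisors its slowest unbounded growth is, up to a power, that of the inverse Hales–Jewett numbers.**

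## I. Introduction

Cai, Zhang and Wonham [1] proposed *relative coobservability* for decentralized supervisory control of discrete-event systems, building on relative observability [2]. It strengthens coobservability [3], [4] in two ways: the strings tested are those of a fixed ambient language, and all supervisors sharing an event must agree on it. The property is closed under set union, so every specification has a supremal relatively coobservable sublanguage. In [1, footnote 1] the authors call the agreement requirement a shortcoming, but doubt that closure under union can be kept without it.

Agreement is one of many ways to fuse local decisions. Others are the conjunctive [3], disjunctive [5], [6], conditional [7] and inference-based [8] rules. The closest earlier result on their closure properties is due to Takai, Kumar and Ushio [9], and is recalled in [1]: with the whole plant as ambient language, the disjunctive rule gives a union-closed property and the conjunctive rule does not. This leaves open whether some richer rule, with more decision values or more elaborate logic, retains supremal solutions and permits more.

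In this paper we show that no such rule exists among memoryless rules with finitely many local decisions. Call a rule *union-closed* if its version of relative coobservability is closed under union for all plants, ambient languages and observation channels. For $N\ge2$ supervisors we prove the following.

1. The disjunctive rule is the most permissive union-closed rule (Theorem 1). One three-state plant is a counterexample to all rules that go beyond it (Theorem 2).
2. Up to equivalence, the union-closed total rules are the disjunctions over subsets of supervisors. The union-closed rules that are also closed under intersection of prefix-closed languages give exactly relative coobservability for a subset of supervisors. There are four union-closed rules for $N=2$ (Theorem 3 and Fig. 1), and infinitely many for $N\ge3$ (Proposition 4).
3. Beyond the disjunctive limit, unions of $n$ languages need unboundedly many local decisions, however these are fused. We give a general lower bound that is optimal up to a power, and the bound $2^n$ for total rules (Theorem 4). For $N=2$ the number is constant, linear or exponential in $n$ (Theorem 5).

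```text
         relative disjunctive coobservability
                /                    \
      supervisor 1 alone      supervisor 2 alone
                \                    /
               relative coobservability
```
*Fig. 1. All union-closed rules for two supervisors, up to equivalence. Higher rules are more permissive.*

We note the tools that we borrow. Comparing fusion rules by morphisms, and encoding a rule as a plant, are due to Ritsuka and Rudie [10]. Arbitrary finite rules are also studied by Yin [11], who shows that verification is undecidable for exclusive-or. Our use of the Hales–Jewett theorem [12] follows its use for the partition problem in multiparty communication [13], [14]. The rank argument in Theorem 5 comes from the theory of Sperner capacity [15], [16], and decisive coalitions come from social choice [17].

Our results concern the existence of supremal sublanguages. We make no claim about computing them, and do not use the algorithms of [1].

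Section II defines relative coobservability for an arbitrary rule. Section III establishes the disjunctive limit, and Section IV classifies union-closed rules. Section V bounds the number of local decisions. Section VI treats a Guideway example, and Section VII concludes.

## II. Fusion Rules and Relative Coobservability

Let the plant $\mathbf G$ be a nonblocking finite-state generator over $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_u$, with closed behavior $L(\mathbf G)$ and marked behavior $L_m(\mathbf G)$. An overline denotes prefix closure. A language $K$ is *controllable* if $\overline K\Sigma_u\cap L(\mathbf G)\subseteq\overline K$.

Fix $\mathcal I=\{1,\dots,N\}$ with $N\ge2$. Supervisor $i\in\mathcal I$ observes through a natural projection $P_i:\Sigma^*\to\Sigma_{o,i}^*$. Let $C\subseteq L_m(\mathbf G)$ be an ambient language. We call $\mathbf G$, $\Sigma_c$, $(P_i)$ and $C$ together a *setup*. The *test strings* for $\sigma\in\Sigma_c$ are
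$$T_\sigma:=\{s\in\overline C\mid s\sigma\in L(\mathbf G)\}.$$

**Definition 1.** A *(fusion) rule* $f$ consists of finite sets $D_1,\dots,D_N$ of local decisions and two disjoint nonempty sets $R_0,R_1\subseteq\prod_iD_i$, the *disabling* and *enabling profiles*. Write $R:=R_0\cup R_1$ and $|f|:=\max_i|D_i|$. The rule is *total* if $R=\prod_iD_i$.

**Definition 2.** A language $K\subseteq C$ is *$f$-coobservable* if for each $\sigma\in\Sigma_c$ there are maps $d_i:\Sigma_{o,i}^*\to D_i$ such that, for all $s\in T_\sigma$,
$$d(s):=\big(d_1(P_1s),\dots,d_N(P_Ns)\big)\in
\begin{cases}R_1,& s\sigma\in\overline K,\\ R_0,& s\sigma\notin\overline K.\end{cases}$$

We comment on three aspects of the definition. First, the maps $d_i$ are arbitrary, so our lower bounds do not depend on supervisors having finite memory. Second, profiles outside $R$ must never occur at test strings. This is how an agreement requirement is expressed.

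Third, the condition is separate for each event. Different events may therefore have different rules, and a supervisor that does not control an event is given a single decision for it. We use one rule for simplicity. The plants in our proofs have only one controllable event.

For nonempty $J\subseteq\mathcal I$, let $D_i=\{0,1\}$ for $i\in J$ and $D_i=\{0\}$ otherwise. Two rules have the zero profile as their only disabling profile:

- *unanimity* $\mathrm{UNA}_J$, whose only enabling profile is the indicator vector of $J$;
- *disjunction* $\mathrm{OR}_J$, for which every nonzero profile is enabling.

For $\sigma\in\Sigma_c$ and $s\sigma\in\overline K$, the set of supervisors that are *certain* is
$$W_K(s,\sigma):=\{i\in\mathcal I\mid(\forall s'\in T_\sigma)\ P_is'=P_is\Rightarrow s'\sigma\in\overline K\}.$$

**Proposition 1.** *A language $K\subseteq C$ is $\mathrm{UNA}_J$-coobservable if and only if every $W_K(s,\sigma)$ contains $J$. It is $\mathrm{OR}_J$-coobservable if and only if every $W_K(s,\sigma)$ meets $J$. Both properties are closed under union.*

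*Proof.* Under either rule a supervisor that issues 1 is certain, which gives necessity. For sufficiency, let $i\in J$ issue 1 on an observation exactly when all test strings $s'$ with that observation satisfy $s'\sigma\in\overline K$. The profile at $s\in T_\sigma$ is then zero if $s\sigma\notin\overline K$, and is the indicator of $J\cap W_K(s,\sigma)$ otherwise. Finally, prefix closure commutes with union, and $W_K(s,\sigma)$ grows with $K$. $\square$

Thus $\mathrm{UNA}_J$-coobservability is relative coobservability [1, (12)] for events shared by the supervisors in $J$. We call $\mathrm{OR}_{\mathcal I}$-coobservability *relative disjunctive coobservability*. It is the strong disjunctive coobservability of [9] with a general ambient language.

To compare rules, write $f\preceq g$ if there are maps $h_i$ from the decisions of $f$ to those of $g$ such that $h=(h_1,\dots,h_N)$ sends disabling profiles to disabling profiles and enabling profiles to enabling profiles. We call $h$ a *simulation*. Two rules are *equivalent* if $f\preceq g\preceq f$.

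Let $f^{(n)}$ be the rule with decision sets $D_i^n$ defined as follows. View a profile as an $N\times n$ array whose row $i$ is the decision of supervisor $i$. The array is disabling if all its columns lie in $R_0$. It is enabling if all its columns lie in $R$ and at least one lies in $R_1$.

**Proposition 2.** *We have $f^{(n)}\preceq g$ if and only if, in every setup, every union of $n$ $f$-coobservable languages is $g$-coobservable.*

*Proof.* If each supervisor lists its decisions for $K_1,\dots,K_n$, we obtain maps showing that $\bigcup_kK_k$ is $f^{(n)}$-coobservable. Composing them with a simulation makes the union $g$-coobservable.

For the converse, take one controllable event $\sigma$ and uncontrollable events $(i,a)$ for $i\in\mathcal I$, $a\in D_i$. Supervisor $i$ observes just the events $(i,a)$. For a profile $t$ put $\langle t\rangle:=(1,t_1)\cdots(N,t_N)$. Define
$$B:=\{\langle t^1\rangle\cdots\langle t^n\rangle\mid t^1,\dots,t^n\in R\},\qquad L_m(\mathbf G)=C=\overline{B\sigma},$$
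$$K_k:=\overline B\cup\{\langle t^1\rangle\cdots\langle t^n\rangle\sigma\in B\sigma\mid t^k\in R_1\}.$$
Here $T_\sigma=B$, and supervisor $i$ observes exactly row $i$ of the array $(t^1,\dots,t^n)$. Issuing the $k$th entry of that row makes $K_k$ $f$-coobservable. Decision maps that make $\bigcup_kK_k$ $g$-coobservable form a simulation of $f^{(n)}$ by $g$. $\square$

The case $n=1$ is essentially [10, Theorem 4.1]. It says that $f\preceq g$ exactly when $f$-coobservability always implies $g$-coobservability.

We call $f$ *union-closed* if in every setup the union of two $f$-coobservable languages is $f$-coobservable. By Proposition 2 this amounts to the finite test $f^{(2)}\preceq f$.

**Proposition 3.** *The following are equivalent: (a) $f$ is union-closed; (b) $f^{(n)}\preceq f$ for all $n\ge1$; (c) in every setup, every $E\subseteq C$ has a supremal (that is, greatest) $f$-coobservable sublanguage.*

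*Proof.* Induction and Proposition 2 show that (a) and (b) are equivalent. Taking $E=K_1\cup K_2$ shows that (c) implies (a).

Assume (a), and let $K$ be the union of all $f$-coobservable sublanguages of $E$. The empty language is one of them, by a constant disabling profile. Fix $\sigma\in\Sigma_c$. The tuples of maps $(d_i)$ form a product of finite sets, which is compact, and each test string imposes a closed condition on them. On any finite set of test strings, $K$ imposes the same conditions as some finite subunion, so these conditions can be met. By compactness all can be met at once. $\square$

## III. Supremal Sublanguages and the Disjunctive Limit

First we express certainty in terms of the rule alone. For $x\in R_1$ let
$$W(x):=\{i\in\mathcal I\mid(\forall y\in R_0)\ y_i\ne x_i\}.$$
If the maps $d_i$ make $K$ $f$-coobservable and $s\sigma\in\overline K$, then
$$W(d(s))\subseteq W_K(s,\sigma).\tag{1}$$
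Indeed, for $i\in W(d(s))$, no test string with the same $P_i$-image as $s$ can have a disabling profile.

Call $f$ *subdisjunctive* if $f\preceq\mathrm{OR}_{\mathcal I}$. Then
$$f\text{ is subdisjunctive}\iff(\forall x\in R_1)\ W(x)\ne\emptyset.\tag{2}$$
To see this, note that a simulation must send to 0 each decision of supervisor $i$ that occurs in a disabling profile. Sending all its other decisions to 1 succeeds exactly under the stated condition.

Call $J\subseteq\mathcal I$ *decisive* for a rule if some enabling profile and some disabling profile agree outside $J$. Supersets of decisive sets are decisive. The set $\mathcal I$ is decisive, and $\emptyset$ is not. A nonempty $J$ is decisive for $f$ if and only if $\mathrm{UNA}_J\preceq f$.

Now let $\diamond$ be a new symbol and $\mathcal I_\diamond:=\mathcal I\cup\{\diamond\}$. For a word $w$ over $\mathcal I_\diamond$, let $w[i]$ be the result of replacing every $\diamond$ by $i$. If $w$ contains $\diamond$, the set $\{w[1],\dots,w[N]\}$ is a *line*. Let $\chi_N(n)$ be the least number of colors in a coloring of $\mathcal I^n$ with no monochromatic line. The Hales–Jewett theorem [12] states that, for each $N\ge2$,
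$$\chi_N(n)\to\infty\quad\text{as }n\to\infty.\tag{3}$$

**Lemma 1.** *Suppose $f^{(n)}\preceq g$ and $|g|^{N-1}<\chi_N(n)$. Then for every enabling profile $x$ of $f$, the set $W(x)$ is decisive for $g$.*

*Proof.* For $i\notin W(x)$ choose $y^i\in R_0$ with $y^i_i=x_i$. For $i\in W(x)$ choose any $y^i\in R_0$. Put $y^\diamond:=x$.

For $w\in\mathcal I_\diamond^n$ let $A(w)$ be the array with columns $y^{w_1},\dots,y^{w_n}$, and let $c(w)$ be its image under the simulation. The profile $c(w)$ is enabling if $w$ contains $\diamond$, and disabling otherwise. For $i\notin W(x)$ the arrays $A(w)$ and $A(w[i])$ have the same row $i$, so
$$c_i(w)=c_i(w[i]).\tag{4}$$

Color $u\in\mathcal I^n$ by $(c_1(u),\dots,c_{N-1}(u))$. This uses fewer than $\chi_N(n)$ colors, so some $w$ containing $\diamond$ defines a monochromatic line. Hence $c_i(w[i])=c_i(w[N])$ for $i<N$, and this holds trivially for $i=N$. By (4), the enabling profile $c(w)$ and the disabling profile $c(w[N])$ agree outside $W(x)$. $\square$

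**Theorem 1.** *Let $f$ be union-closed. In every setup, if $K$ is $f$-coobservable, then every set $W_K(s,\sigma)$ is decisive for $f$. In particular $K$ is relatively disjunctively coobservable, and*
$$\mathrm{UNA}_{\mathcal I}\preceq f\preceq\mathrm{OR}_{\mathcal I}.$$

*Proof.* By (3), choose $n$ with $\chi_N(n)>|f|^{N-1}$. By Proposition 3, Lemma 1 applies with $g=f$. Thus every $W(x)$ is decisive, and by (1) so is every $W_K(s,\sigma)$. Decisive sets are nonempty, so Proposition 1 and (2) give the disjunctive bounds. The relation $\mathrm{UNA}_{\mathcal I}\preceq f$ holds because $\mathcal I$ is decisive. $\square$

Both ends of this interval are union-closed. Hence the supremal relatively disjunctively coobservable sublanguage is the largest supremal sublanguage that any union-closed rule provides.

One might still hope to choose the rule after seeing the plant and the specification. The next example defeats every choice that goes beyond disjunction.

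Let $\Sigma=\{a_1,\dots,a_N,\tau,\sigma\}$ and $\Sigma_c=\{\sigma\}$. Supervisor $i$ observes every event except $a_i$. The plant has states $0,1,2$, all marked, initial state $0$, and transitions
$$0\xrightarrow{\tau}0,\qquad 0\xrightarrow{a_i}1\ \ (i\in\mathcal I),\qquad 1\xrightarrow{\tau}0,\qquad 0\xrightarrow{\sigma}2.$$
Define a morphism by $\beta(\diamond)=\tau$ and $\beta(i)=a_i\tau$, and put $T:=\beta(\mathcal I_\diamond^*)$. The specification is the regular, prefix-closed language
$$E:=\overline T\cup\{\beta(w)\sigma\mid w\text{ contains }\diamond\}.$$
Thus the plant runs in rounds ended by $\tau$, and $\sigma$ is legal once some round has been idle.

**Theorem 2.** *In this example, let $E\subseteq C\subseteq L_m(\mathbf G)$ and let $f$ be any rule. Then $E$ has a supremal $f$-coobservable sublanguage if and only if $f$ is subdisjunctive. The same holds if sublanguages must also be controllable and prefix-closed.*

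*Proof.* We have $T_\sigma=T$, and
$$P_i\beta(w)=P_i\beta(w')\iff w[i]=w'[i].\tag{5}$$

Suppose $f$ is subdisjunctive. Since $\beta(w[i])\sigma\notin E$, no supervisor is ever certain in a sublanguage of $E$. By (1) and (2), no $f$-coobservable sublanguage contains $\sigma$. The language $\overline T$ is $f$-coobservable by a constant disabling profile, and is controllable and prefix-closed. It is therefore supremal.

Suppose $f$ is not subdisjunctive. By (2) there are $x\in R_1$ and $y^1,\dots,y^N\in R_0$ with $y^i_i=x_i$. For $k\ge1$ let
$$K_k:=\overline T\cup\{\beta(w)\sigma\mid |w|\ge k,\ w_k=\diamond\}.$$
These languages are controllable and prefix-closed, and their union is $E$.

Let supervisor $i$ issue $y^j_i$ if the $k$th letter of $w[i]$ is $j$, and $y^1_i$ if $|w|<k$. By (5) this depends only on its observation. The resulting profile is $x$ if $w_k=\diamond$, is $y^j$ if $w_k=j$, and is $y^1$ if $|w|<k$. So every $K_k$ is $f$-coobservable, and a supremal sublanguage would equal $E$.

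Assume that maps $d_i$ make $E$ $f$-coobservable. Color $u\in\mathcal I^n$ by $d(\beta(u))\in R_0$. For large $n$, (3) gives a word $w$ containing $\diamond$ whose line has a single color $y$. By (5), $d_i(P_i\beta(w))=d_i(P_i\beta(w[i]))=y_i$ for every $i$. Thus $d(\beta(w))\in R_0$, contradicting $\beta(w)\sigma\in E$. $\square$

*Remark 1.* Finiteness of the decision sets is essential. Supervisors that report their entire observations, as in joint observability [18], implement $E$ by testing whether $w[1]\ne w[2]$.

*Remark 2.* Testing the ambient strings less strictly does not help. Fix a set of profiles $R_\perp\supseteq R_0$, and relax Definition 2 by asking only that $d(s)\in R_\perp$ when $s\in T_\sigma\setminus\overline K$. The classical definitions take $R_\perp=\prod_iD_i$. If the relaxed property is closed under union in every setup, then it coincides with $f$-coobservability.

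To prove this, use the events from Proposition 2 and a further event $\gamma$ that nobody observes. Put $B=\langle R\rangle\cup\gamma\langle R_\perp\rangle$ and $L_m(\mathbf G)=C=\overline{B\sigma}$. The language $\overline{\langle R\rangle}\cup\langle R_1\rangle\sigma$ has the relaxed property, with each supervisor issuing the decision it observes. So does $\overline B$, with a constant profile. Decision maps for their union send $R_1$ into $R_1$ and $R_\perp$ into $R_0$. In any setup, composing with these maps turns relaxed decision maps into maps satisfying Definition 2.

## IV. Classification of Union-Closed Rules

We now look inside the interval of Theorem 1. Call $f$ *intersection-closed* if in every setup the intersection of two prefix-closed $f$-coobservable languages is $f$-coobservable.

**Theorem 3.**

*(i) A total rule is union-closed if and only if it is equivalent to some $\mathrm{OR}_J$.*

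*(ii) A rule is both union-closed and intersection-closed if and only if it is equivalent to some $\mathrm{UNA}_J$.*

*(iii) For $N=2$ there are exactly four union-closed rules up to equivalence: $\mathrm{UNA}_{\{1,2\}}$, $\mathrm{UNA}_{\{1\}}$, $\mathrm{UNA}_{\{2\}}$ and $\mathrm{OR}_{\{1,2\}}$.*

*Proof.* The listed rules are union-closed by Proposition 1. For prefix-closed $K,K'$ and $s\sigma\in K\cap K'$ we have $W_{K\cap K'}(s,\sigma)=W_K(s,\sigma)\cap W_{K'}(s,\sigma)$. Hence $\mathrm{UNA}_J$ is intersection-closed.

Conversely, let $f$ be union-closed and let $\mathcal D$ be its family of decisive sets. In two cases $\mathcal D$ determines $f$ up to equivalence.

*Case A: $\mathcal D$ has a least member $J$.* Then $\mathrm{UNA}_J\preceq f$. By Theorem 1 and Proposition 1, every $f$-coobservable language is $\mathrm{UNA}_J$-coobservable. Thus $f\preceq\mathrm{UNA}_J$.

*Case B: the minimal members of $\mathcal D$ are singletons $\{j_1\},\dots,\{j_m\}$.* Put $J=\{j_1,\dots,j_m\}$. As in Case A, $f\preceq\mathrm{OR}_J$. Choose $x^k\in R_1$ and $y^k\in R_0$ differing only at $j_k$. Map a profile $b$ of $\mathrm{OR}_J$ to the array whose column $k$ is $x^k$ if $b_{j_k}=1$, and $y^k$ otherwise. Row $i$ depends only on $b_i$, so $\mathrm{OR}_J\preceq f^{(m)}\preceq f$.

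For (i), let $x\in R_1$ and $y\in R_0$ agree outside $J$. Change $y$ into $x$ one differing entry at a time. By totality some step passes from $R_0$ to $R_1$. So $J$ contains a decisive singleton, and Case B applies.

For (ii), use the events and projections of Theorem 2 with $B=\beta(\mathcal I_\diamond)$ and $L_m(\mathbf G)=C=\overline{B\sigma}$. For $J\subseteq\mathcal I$ put
$$K_J:=\overline B\cup\{\tau\sigma\}\cup\{a_j\tau\sigma\mid j\in J\}.$$
The only distinct test strings confused by supervisor $i$ are $\tau$ and $a_i\tau$. Hence $W_{K_J}(\tau,\sigma)=J$, and $K_J$ is $\mathrm{UNA}_J$-coobservable when $J\neq\emptyset$. If $J,J'\in\mathcal D$, then $K_J$ and $K_{J'}$ are $f$-coobservable, and so is their intersection $K_{J\cap J'}$. Theorem 1 gives $J\cap J'\in\mathcal D$. Thus Case A applies.

For (iii), $\mathcal D$ is determined by which of $\{1\}$ and $\{2\}$ it contains. Case B applies if it contains both, and Case A otherwise. Equivalent rules have the same decisive sets, so the four rules are inequivalent. $\square$

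Part (ii) gives a precise form of the suggestion in [1]: agreement within a fixed group of supervisors is forced once closure under both lattice operations is required. Part (iii) has no finite analogue for more supervisors.

**Proposition 4.** *Let $N\ge3$. To every nonempty finite directed graph $H$ one can assign a union-closed rule $f_H$, so that $f_H\preceq f_{H'}$ if and only if there is a graph homomorphism $H\to H'$. In particular, there are infinitely many inequivalent union-closed rules.*

*Proof.* Give supervisors $4,\dots,N$ a single decision and omit them from the notation. Let $H$ have vertex set $V$, with $0\notin V$. Put $D_i=V\cup\{0\}$, $R_0=\{(0,0,0)\}$ and
$$R_1=V^3\cup\{(v,v,0),(v,0,v)\mid v\in V\}\cup\{(0,v,v')\mid (v,v')\text{ is an arc}\}.$$

Define $h_i(a,b)=a$ if $a\ne0$, and $h_i(0,b)=b$. Apply $h$ to columns $t,t'\in R$. If $t$ is zero, the result is $t'$. Otherwise $t$ has at most one zero entry, so the result is $t$ or a member of $V^3$. Hence $f_H^{(2)}\preceq f_H$.

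A homomorphism $H\to H'$, extended by $0\mapsto0$, gives a simulation. Conversely, a simulation $h$ fixes $0$ in every entry. The images of $(v,v,0)$ and $(v,0,v)$ then force $h_1(v)=h_2(v)=h_3(v)$ to be a vertex of $H'$. The images of $(0,v,v')$ show that arcs are preserved. Loopless complete graphs yield an infinite strictly increasing chain. $\square$

## V. Local Decisions Needed for Unions

If $f$ is not union-closed, a union may still be implemented by a larger rule. Let $\kappa_f(n)$ be the least $r$ such that, in every setup, every union of $n$ $f$-coobservable languages is $g$-coobservable for some $g$ with $|g|\le r$. Here $g$ may depend on the setup and the languages. The construction in Proposition 2 does not depend on $g$, so
$$\kappa_f(n)=\min\{|g|\mid f^{(n)}\preceq g\}\le|f|^n.\tag{6}$$

**Theorem 4.**

*(i) If $f$ is subdisjunctive, then $\kappa_f(n)=2$ for all $n$.*

*(ii) Otherwise $\kappa_f(n)\ge\chi_N(n)^{1/(N-1)}$. Some rule that is not subdisjunctive satisfies $\kappa_f(n)\le\chi_N(n)$ for all $n$.*

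*(iii) If $f$ is total and not subdisjunctive, then $\kappa_f(n)\ge2^n$. Equality holds for the conjunctive rule, that is, the total binary rule with $R_1=\{(1,\dots,1)\}$.*

*Proof.* (i) The unions are $\mathrm{OR}_{\mathcal I}$-coobservable by Proposition 1, and no rule has size 1.

(ii) By (2), some $W(x)$ is empty and so is decisive for no rule. Lemma 1 and (6) give the lower bound.

For the upper bound take $D_i=\mathcal I$, $R_0=\{(j,\dots,j)\mid j\in\mathcal I\}$ and $R_1=\{(1,2,\dots,N)\}$. This rule is not subdisjunctive by (2). The arrays with columns in $R$ are those with rows $w[1],\dots,w[N]$ for some $w\in\mathcal I_\diamond^n$. Let each supervisor issue the color of its row in a common coloring with $\chi_N(n)$ colors and no monochromatic line. The array is disabling exactly when all these colors agree.

(iii) There are $y,y'\in R_0$ and $i\in\mathcal I$ such that replacing $y_i$ by $y'_i$ turns $y$ into an enabling profile. Otherwise, by totality, $R_0$ would be closed under such replacements. Then $N$ replacements would put in $R_0$ a profile $x\in R_1$ with $W(x)=\emptyset$.

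Let $h$ simulate $f^{(n)}$ by $g$, and let $A\ne A'$ be arrays with columns in $\{y,y'\}$. Exchanging their names if necessary, some column is $y$ in $A$ and $y'$ in $A'$. Replace row $i$ of $A$ by row $i$ of $A'$. By totality the new array is enabling, while $A$ is disabling. So $h_i$ distinguishes these two rows, and takes at least $2^n$ values. For conjunction, (6) gives equality. $\square$

For two supervisors all growth rates can be identified. Let $\Gamma_f$ be the directed graph on $R_0$ with an arc $y\to y'$ whenever $(y_1,y'_2)\in R$. Call the arc *enabling* if $(y_1,y'_2)\in R_1$. Every vertex has a loop, and no loop is enabling.

**Theorem 5.** *Let $N=2$ and $m=|R_0|$.*

*(i) If $\Gamma_f$ has no enabling arc, then $\kappa_f(n)=2$.*

*(ii) If it has enabling arcs but none lies on a directed cycle, then*
$$n+1\le\kappa_f(n)\le(m-1)n+2.$$

*(iii) If an enabling arc lies on a directed cycle of length $\ell$, then*
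$$\frac{1}{(n+1)^{\ell-1}}\Big(\frac{\ell}{\ell-1}\Big)^n\le\kappa_f(n)\le|f|^n.$$

*Proof.* By (2), $f$ is subdisjunctive exactly when there is no enabling arc. This gives (i).

(ii) Any two of the words $1^{n-k}2^k$, $0\le k\le n$, form a line. Hence $\chi_2(n)\ge n+1$, and Theorem 4(ii) gives the lower bound.

For the upper bound, let $\varphi(y)\in\{0,\dots,m-1\}$ count the vertices other than $y$ that are reachable from $y$. This number does not increase along an arc. It strictly decreases along an enabling arc, since such an arc lies on no cycle. Two vertices that agree in either entry are joined by arcs in both directions. We may therefore write
$$\varphi(y)=\varphi_1(y_1)=\varphi_2(y_2),$$
where $\varphi_i$ is defined on the decisions of supervisor $i$ that occur in $R_0$.

Let supervisor $i$ issue $\infty$ if $\varphi_i$ is undefined at some entry of its row. Otherwise let it issue the sum of $\varphi_i$ over the row. This uses at most $(m-1)n+2$ values. A disabling array gives two equal finite sums.

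In an enabling array with no $\infty$, each column $t\in R_0$ has $\varphi_1(t_1)=\varphi_2(t_2)$. Each column $t\in R_1$ comes from an enabling arc, so $\varphi_1(t_1)>\varphi_2(t_2)$. The sums therefore differ. It suffices to disable exactly on equal finite values.

(iii) Write the cycle as $y^j\to y^{j+1}$, $j\in\mathbb Z_\ell$, where $\ell\ge2$. Let $h$ simulate $f^{(n)}$ by $g$. For $u\in\mathbb Z_\ell^n$, let $A(u)$ be the disabling array with columns $y^{u_1},\dots,y^{u_n}$. Color $u$ by the value of $h_1$ on the first row of $A(u)$, together with the number of occurrences of each residue in $u$. There are at most $|g|(n+1)^{\ell-1}$ colors.

We claim that distinct $u,v$ of the same color never satisfy $v-u\in\{0,1\}^n$. Suppose they do, and let $n_j$ count the positions $k$ with $u_k=j$ and $v_k=j+1$. Equality of the residue counts gives $n_j=n_{j-1}$ for all $j$. Since $u\ne v$, all $n_j$ are positive.

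Form the array with the first row of $A(u)$ and the second row of $A(v)$. Each column comes from a loop or an arc of the cycle, and every arc of the cycle occurs. So this array is enabling. But $h$ sends it to $h(A(v))$, which is disabling. This proves the claim.

Let $M$ be the real $\ell\times\ell$ matrix with $M_{j,j}=1$, $M_{j,j+1}=-1$ and zeros elsewhere. Its row sums vanish, so $M^{\otimes n}$ has rank at most $(\ell-1)^n$. The $(u,v)$ entry of $M^{\otimes n}$ is 1 if $u=v$, and is 0 unless $v-u\in\{0,1\}^n$. By the claim, the submatrix indexed by any one color class is an identity matrix. Each class thus has at most $(\ell-1)^n$ members, and
$$\ell^n\le|g|\,(n+1)^{\ell-1}(\ell-1)^n.$$
The upper bound is (6). $\square$

*Remark 3.* All three cases occur: for disjunction, for the rule constructed in Theorem 4(ii), and for conjunction, respectively. The trichotomy fails for each fixed $N\ge3$. In that case $\chi_N(n)\le\exp(O(\sqrt{\log n}))$ [14, Theorem 4 and Section 3]. The rule of Theorem 4(ii) then has $\kappa_f(n)$ unbounded but of order $n^{o(1)}$.

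## VI. Guideway

The four rules of Fig. 1 give four different supremal behaviors on a variant of the Guideway in [1]. Vehicle $\mathbf V_i$, $i=1,2$, runs
$$0\xrightarrow{i1}1\xrightarrow{i3}2\xrightarrow{i0}3\xrightarrow{i5}4\xrightarrow{i2}5,$$
with marker state 5, and $\mathbf G=\mathbf V_1\|\mathbf V_2$. Odd-numbered events are controllable. Supervisor 1 misses only event 13, and supervisor 2 misses only event 23. Unlike [1], we let the supervisors share all six controllable events.

The states $(j,j)$, $1\le j\le4$, are forbidden. The supremal controllable sublanguage $C$ consists of the marked strings avoiding these states as well as $(2,3)$ and $(3,2)$. We use $C$ as both specification and ambient language. On test strings, the decisions for $\mathbf V_1$ depend only on the state $q$ of $\mathbf V_2$:

| Event | Enabled for $q$ | Disabled for $q$ |
|---|---|---|
| 11 | 0, 2, 3, 4, 5 | 1 |
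| 13 | 0, 4, 5 | 2, 3 |
| 15 | 0, 1, 5 | 4 |

Supervisor 1 always knows $q$, and supervisor 2 can confuse only $q=1$ with $q=2$. So for these events the only failure of certainty is that of supervisor 2 about event 11 after $21.23$. Symmetrically, supervisor 1 is uncertain only about event 21 after $11.13$.

Put $X_1=11.13.21\,\Sigma^*$ and $X_2=21.23.11\,\Sigma^*$. A sublanguage in which supervisor $i$ is always certain must avoid $X_i$. Deleting either or both sets leaves all other prefixes extendable to marked strings. Moreover, each supervisor can tell from its observation whether a string of $\overline C$ lies in $X_1$, and whether it lies in $X_2$. The deletions therefore preserve certainty at the remaining transitions. By Proposition 1 the supremal sublanguages, all controllable, are as follows.

| Rule | Supremal sublanguage |
|---|---|
| $\mathrm{UNA}_{\{1,2\}}$ | $C\setminus(X_1\cup X_2)$ |
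| $\mathrm{UNA}_{\{1\}}$ | $C\setminus X_1$ |
| $\mathrm{UNA}_{\{2\}}$ | $C\setminus X_2$ |
| $\mathrm{OR}_{\{1,2\}}$ | $C$ |

Under relative coobservability the following vehicle cannot start until the leader reaches section 3. Under disjunction it may start when the leader reaches section 2, as with full observation.

## VII. Conclusions

Among memoryless rules with finitely many local decisions, relative coobservability can be weakened as far as relative disjunctive coobservability, and no further, if supremal sublanguages are to exist in every setup. We have classified the union-closed rules that are total, that are intersection-closed, or that serve two supervisors. We have also bounded the number of local decisions that unions require beyond the disjunctive limit. The possible growth rates of this number for partial rules with three or more supervisors remain to be determined.
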